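\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{Convergent higher order corrections for message passing\\
in well-conditioned nonlinear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loop corrected belief propagation and expectation propagation are exact for
Gaussian models, but not once nonlinear single-variable potentials are added.
For such models we construct a hierarchy of deterministic corrections, based
on extra runs of a mean field iteration, and prove that it converges at a rate
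independent of the number $N$ of variables. We assume that the potentials are
convex and that the Gaussian part has bounded condition number. The graph, the
signs of the couplings and the strength of the nonlinearity are arbitrary. The
result also holds for binary variables when the spectrum of the couplings has
width at most $1-\eta$, for fixed $\eta>0$. A root mean square error
$\epsilon$ in the marginals, and an error $\epsilon$ in the free energy per
variable, cost $(N/\epsilon)^{O(\log^2(1/\epsilon))}$ real operations and
one-dimensional integrations. In particular, the partition function of these
models can be computed deterministically to inverse polynomial relative error
with $\exp O(\log^3N)$ such operations.
\end{abstract}

\section{Introduction}
The attraction of message passing is that it replaces a high dimensional
integral by a deterministic iteration. Its weakness is that the error does not
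go away when the iteration is run for longer. Loop corrections were introduced
to repair this. Montanari and Rizzo \cite{MR} expand the cavity distributions
in cumulants, with belief propagation (BP) as the lowest order. The cumulants
are estimated from extra runs on modified graphs, so that every further order
costs a factor $N$ \cite{RWK,MK}.

Wemmenhove and Kappen \cite{WK} carried this programme over to continuous
variables. For Gaussian models the first correction is exact, and the whole
covariance matrix follows from extra runs of BP, as it does from linear
response \cite{WT}. For nonlinear single-variable potentials they keep the
cavity distributions Gaussian, and arrive at approximations closely related to
expectation propagation (EP) \cite{Minka}. They point out that the cumulant
expansion is meant for long loops and weak interactions. Corrections to EP
\cite{OPW} and the error bounds of \cite{DB} likewise need a small parameter
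to be informative. This leaves a basic question. In a nonlinear model with
short loops and no small parameter, can a moderate number of deterministic
extra runs make the error as small as we like?

Sampling solves the corresponding randomized problem in polynomial time, both
for well-conditioned log-concave models \cite{DK} and for binary models whose
couplings have spectral width below one \cite{BB,EKZ}. The deterministic
results that we know of need other assumptions. Methods based on correlation
decay, couplings or zeros of the partition function
\cite{Weitz,CFGZZ,Barvinok,PR,GS} use special sign patterns or bounds on sums
of absolute influences. Under a spectral condition, $\sum_j|J_{ij}|$ can be of
order $\sqrt N$. The guarantees for convex relaxations \cite{JKR} are useful
when $\sum_{ij}J_{ij}^2=o(N)$. There are strong results for random mean field
couplings \cite{BHLLR,SZ}, which hold with high probability over the disorder.
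Closest in setting is the work of Montanari and Ren \cite{MRen} on the free
energy of binary models under a spectral condition. Their argument also uses
polynomial approximation, together with a bound on the absolute row sums of
the couplings.

In this paper we answer the question under the spectral condition alone. The
correction of order $k$ is a weighted average of $(2^kN)^{O(k^2)}$ runs of a
damped mean field iteration, and its error per variable is $O(k2^{-k/2})$,
uniformly in $N$. It applies to the nonlinear models of \cite{WK} when the
potentials are convex and the Gaussian part has bounded condition number. It
also applies to binary models of spectral width at most $1-\eta$. Any fixed
accuracy per variable thus takes polynomial time, and inverse polynomial
accuracy takes quasi-polynomial time. We are not aware of an earlier
deterministic algorithm with either guarantee on the whole of either class.
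For binary models the range is essentially the largest one can expect, since
approximating the partition function is NP-hard at every fixed width above one
\cite{GKK}.

Our hierarchy is not that of \cite{MR}, and we make no claim about the
convergence of the latter. The cumulants that we control are those of a
perturbation injected into the iteration. Writing this perturbation as a sum
of many small terms with Gaussian low order moments, and exchanging the terms
one at a time, is a device of Kane \cite{Kane} for polynomial threshold
functions; see also \cite{KM}. The new ingredient is the proof that one
exchange is harmless for a nonlinear iteration of unlimited length in
unlimited dimension.

\section{General ideas}
Linear response is exact in a Gaussian model because the output of a run is
linear in the perturbation. Only two moments of the perturbation then matter.
In a nonlinear model two facts take the place of linearity:
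\begin{itemize}
\item The nonlinearity acts on one variable at a time. As a result, the
responses of all orders obey bounds that do not involve $N$.
\item The iteration is a contraction. A polynomial that nearly satisfies the
update equation is therefore close to the true run, whatever the distribution
of the perturbation.
\end{itemize}
The first fact produces such a polynomial. We will see that its residual in
the update equation can be bounded, one variable at a time, by low order
moments. The second fact then transfers the approximation to perturbations
that take only finitely many values.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$
and $\|\cdot\|_\tr$ for the operator and trace norms of a matrix, and
$\|v\|_q=(\E|v|^q)^{1/q}$ for a random vector $v$.

\subsection{Model introduction}
Consider $N$ variables with joint distribution
\begin{equation}
P(d\sigma)=Z^{-1}\exp\Big[\tfrac12\sigma^T\Gamma\sigma\Big]
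\prod_{i=1}^N\nu_i(d\sigma_i),\qquad \Gamma=WW^T,\quad W\in\R^{N\times N}.
\label{model}
\end{equation}
Let $\phi_i(y)=\log\int e^{y\sigma}\nu_i(d\sigma)$, and let
$\nu_i^y(d\sigma)=e^{y\sigma-\phi_i(y)}\nu_i(d\sigma)$ be the distribution of
an isolated variable in a field $y$. The Hubbard--Stratonovich transformation,
used as in \cite{BB}, gives
\begin{equation}
Z=(2\pi)^{-N/2}\int e^{-U(x)}dx,\qquad
U(x)=\tfrac12|x|^2-\sum_i\phi_i(y_i),\qquad y=Wx .
\label{field}
\end{equation}
If $x$ has density proportional to $e^{-U}$ and the $\sigma_i$ are drawn
independently from $\nu_i^{y_i}$, then $\sigma$ has distribution $P$. We denote
averages over this $x$ by $\langle\cdot\rangle$.

Fix $0<\eta\le1$ and $B\ge1$. Call a smooth function $F:\R\to\R$
\emph{regular} if
\begin{equation}
|F^{(n)}(y)|\le n!\,B^n\qquad\text{for all }n\ge1,\ y\in\R .
\end{equation}
Our assumption on (\ref{field}) is
\begin{equation}
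0\preceq\Gamma\preceq(1-\eta)I,\qquad f_i\equiv\phi_i'\ \text{is regular},
\qquad f_i'\le1\quad\text{for all } i.
\tag{A}
\end{equation}
It implies $\eta I\preceq\nabla^2U\preceq(1+B)I$. In Section
\ref{sec:models} we check that it holds with $B=16$ in two cases.
\begin{itemize}
\item[(i)] \emph{Convex potentials.} Here
$P\propto\exp[-\frac12\sigma^TK\sigma+h\cdot\sigma-\sum_iV_i(\sigma_i)]$ on
$\R^N$, with the variables scaled so that $\eta I\preceq K\preceq I$. Each
$V_i$ is convex. It need not be smooth, and it may be $+\infty$ outside an
interval of positive length.
\item[(ii)] \emph{Binary variables.} Here
$P\propto\exp[\frac12\sigma^TJ\sigma+h\cdot\sigma]$ on $\{-1,1\}^N$, with the
spectrum of the symmetric matrix $J$ in a given interval of length $1-\eta$.
\end{itemize}
The fields $h$ are arbitrary. Theorem \ref{thm:main} uses only (\ref{field})
and (A), so there the $\phi_i$ need not come from measures $\nu_i$.

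We count as one operation an arithmetic operation, comparison or square root
on real numbers, or an evaluation of $\phi_i$, $\phi_i'$ or $\phi_i''$. The
one-dimensional Gauss--Hermite rules are taken as given.

It is convenient to move the origin first. Gradient descent on $U$ with step
$1/(1+B)$ reduces $|\nabla U|$ by a factor $1-\eta/(1+B)$ or better in each
step. After $O((B/\eta)\log(2+|f(0)|))$ steps it reaches $x^0$ with
$|\nabla U(x^0)|\le1$. We call this the \emph{centering stage}. Take $x^0$ as
the origin, subtract from each $\phi_i$ its tangent line there, and drop the
known constant $U(x^0)$. This preserves (A), and leaves
\begin{equation}
U(x)=\tfrac12|x|^2-b\cdot x-\sum_i\phi_i(y_i),\qquad
\phi_i(0)=f_i(0)=0,\qquad|b|\le1 .
\label{centered}
\end{equation}
We use this form from now on. Since $\langle x\cdot\nabla U\rangle=N$ and
$x\cdot\nabla U\ge\eta|x|^2-|x|$,
\begin{equation}
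\langle|x|^2\rangle\le4N/\eta^2 .
\label{second}
\end{equation}

\subsection{Perturbed runs}
Let $0<\tau\le1/(1+B)$, and write $f(y)=(f_i(y_i))_i$. A \emph{run} of length
$T$ with perturbation $\xi=(\xi_0,\dots,\xi_{T-1})\in\R^M$, $M=NT$, is
\begin{equation}
x_0=0,\qquad x_{t+1}=G(x_t)+\sqrt{2\tau}\,\xi_t,\qquad
G(x)=(1-\tau)x+\tau b+\tau W^Tf(Wx).
\label{run}
\end{equation}
The fields $y_t=Wx_t$ satisfy
\[
y_{t+1}=(1-\tau)y_t+\tau\Gamma f(y_t)+W(\tau b+\sqrt{2\tau}\,\xi_t),
\]
which is damped mean field message passing in a time dependent external field.
The Jacobian of $G$ is $I-\tau\nabla^2U$, with spectrum in $[0,1-\eta\tau]$.
Hence
\begin{equation}
|G(x)-G(x')|\le(1-\eta\tau)|x-x'| .
\label{contract}
\end{equation}

For standard Gaussian $\xi$, (\ref{run}) is the Langevin algorithm. We quote
the following bound \cite[Theorem 1]{DK}. If
$\alpha I\preceq\nabla^2U\preceq\beta I$ and $\tau\le2/(\alpha+\beta)$, the
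quadratic Wasserstein distance $d_T$ between the law of $x_T$ and the target
satisfies $d_T\le(1-\alpha\tau)^Td_0+2(\beta/\alpha)\sqrt{\tau N}$. By
(\ref{second}), $x_T$ can therefore be coupled to an exact sample $x$ so that
\begin{equation}
\|x_T-x\|_2\le\frac{2\sqrt N}{\eta}\Big[e^{-\eta\tau T}+(1+B)\sqrt\tau\Big].
\label{langevin}
\end{equation}

\subsection{The correction of order $k$}
Let $k\ge2$ be an integer with $2^k\ge1+B$, and put
\begin{equation}
A=12B^2\eta^{-3/2},\quad\tau=2^{-k},\quad T=\lceil k2^k/\eta\rceil,\quad
L=\lceil256A^2k\rceil,\quad\delta=L^{-1/2}.
\label{param}
\end{equation}
Call a random vector in $\R^M$ \emph{admissible} if its moments up to degree
$4k$ are those of a standard Gaussian vector. Equivalently, it has mean zero,
unit covariance, and vanishing cumulants of orders $3,\dots,4k$. Appendix
\ref{app:design} constructs an admissible vector with at most $(M+1)^{4k}$
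values. Let $Y_1,\dots,Y_L$ be independent copies of it, and set
\begin{equation}
\xi=\delta\,(Y_1+\dots+Y_L).
\label{noise}
\end{equation}
The \emph{order $k$ average} $\langle\cdot\rangle_k$ is the average over
$x=x_T$ with this perturbation. It is a finite sum with positive weights, which
we evaluate by doing one run for each value of $(Y_1,\dots,Y_L)$.

\begin{theorem}\label{thm:main}
Assume (A). Let $F_1,\dots,F_N$ be regular and $u=(F_i(y_i))_i$. Then
\begin{equation}
|\langle u\rangle_k-\langle u\rangle|\le\epsilon_k\sqrt N,\qquad
\|\Cov_k(u)-\Cov(u)\|_\tr\le\epsilon_kN,\qquad\epsilon_k=Ck2^{-k/2},
\label{errors}
\end{equation}
where $C$ is bounded by a fixed polynomial in $B/\eta$. The order $k$ averages
of $2^k$ models satisfying (A) give an estimate $\log Z_k$ with
$|\log Z_k-\log Z|\le\epsilon_kN$.

Consequently, for $0<\epsilon\le1/2$ and $Q=2B/(\eta\epsilon)$, all three
bounds hold with $\epsilon$ in place of $\epsilon_k$ after the centering stage
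and
\[
(NQ)^{O(B^4\eta^{-3}\log^2Q)}
\]
deterministic operations. The implied constant is absolute.
\end{theorem}

\begin{corollary}\label{cor:main}
In cases (i) and (ii), let $P_i$, $m$ and $\Sigma$ be the single-variable
marginals, the mean and the covariance of $P$, and let $0<\epsilon\le1/2$.
After the centering stage,
$(N/\eta\epsilon)^{O(\eta^{-3}\log^2(1/\eta\epsilon))}$ deterministic
operations give estimates with
\[
\frac1N\sum_i\|\hat P_i-P_i\|_{\rm TV}^2\le\epsilon^2,\qquad
\frac{|\hat m-m|^2}{N}\le\epsilon^2,\qquad
\frac{\|\hat\Sigma-\Sigma\|_\tr}{N}\le\epsilon,\qquad
\frac{|\log\hat Z-\log Z|}{N}\le\epsilon .
\]
With $\exp O(\eta^{-3}\log^3(N/\eta\epsilon))$ operations, every marginal,
every entry of $m$ and $\Sigma$, and $\log Z$ are obtained to within
$\epsilon$.
\end{corollary}

\section{Nonlinear response}
\subsection{Bounds on the responses}
For a smooth map $u:\R^M\to\R^N$ we regard the $n$-th derivative $D^nu$ as a
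matrix with $N$ rows and $M^n$ columns. Its $i$-th row is the tensor $D^nu_i$,
so $|D^nu_i|\le\|D^nu\|$.

\begin{lemma}\label{lem:response}
Assume (A) and $\tau\le1/(1+B)$. Let $F_1,\dots,F_N$ be regular and
$u_t=(F_i(y_{t,i}))_i$. For all $n\ge1$, $t\le T$ and $\xi\in\R^M$, the
derivatives with respect to $\xi$ satisfy
\[
\|D^ny_t\|\le\|D^nx_t\|\le\frac{n!\,A^n}{4B},\qquad\|D^nu_t\|\le n!\,A^n .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\|W\|\le1$. Put
$a_n=\max_t\sup_\xi\|D^nx_t\|/n!$ and $H_t=I-\tau\nabla^2U(x_t)$. As $x_t$ does
not depend on $\xi_t$,
\[
Dx_{t+1}(Dx_{t+1})^T=H_t\,Dx_t(Dx_t)^TH_t+2\tau I .
\]
Since $\|H_t\|\le1-\eta\tau$, this gives $a_1\le\sqrt{2/\eta}$.

For the higher derivatives we use the chain rule in the form
\begin{equation}
D^n[F_i(y_{t,i})]=\sum_\pi F_i^{(|\pi|)}(y_{t,i})
\bigotimes_{S\in\pi}D^{|S|}y_{t,i},
\label{chain}
\end{equation}
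where $\pi$ runs over the partitions of the $n$ tensor slots. Fix $\pi$ and
let $i$ vary. Up to a permutation of the columns, the tensor products in
(\ref{chain}) are the rows $(i,\dots,i)$ of the Kronecker product of the
matrices $D^{|S|}y_t$. The matrix that they form thus has norm at most
$\prod_S|S|!\,a_{|S|}$. The prefactors form a diagonal matrix of norm at most
$r!B^r$, where $r=|\pi|$. Counting partitions by their block sizes, we find
that all partitions with $r$ blocks together contribute a matrix of norm at
most
\begin{equation}
n!\,B^r\sum_{n_1+\dots+n_r=n}a_{n_1}\cdots a_{n_r},\qquad n_l\ge1 .
\label{blocks}
\end{equation}

Now differentiate (\ref{run}) $n\ge2$ times and apply this with $F_i=f_i$. The
term $r=1$ combines with the linear part of $G$ into $H_tD^nx_t$. The other
terms carry a factor $\tau W^T$. Summing the geometric series in $t$,
\[
a_n\le\frac1\eta\sum_{r\ge2}B^r\sum_{n_1+\dots+n_r=n}a_{n_1}\cdots a_{n_r}.
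\]
Let $w_n=B\sum_{j\le n}a_jA^{-j}$. Then $w_1\le\eta/(8B)$. If
$w_{n-1}\le\eta/(4B)$, then
\[
w_n\le\frac{\eta}{8B}+\frac B\eta\sum_{r\ge2}w_{n-1}^r
\le\frac{\eta}{8B}+\frac{2B}{\eta}\Big(\frac{\eta}{4B}\Big)^2=\frac{\eta}{4B}.
\]
So $w_n\le1/4$ for all $n$, which gives the bound on $D^nx_t$. Finally,
(\ref{blocks}) gives $\|D^nu_t\|\le n!A^n\sum_{r\ge1}w_n^r\le n!A^n$.
\end{proof}

We will combine this with two standard facts about Hermite expansions
\cite{NP}. Let $g$ be a standard Gaussian vector, and let $\varphi(g)$ be
smooth with bounded derivatives of every positive order. Write
$\varphi=\sum_{j\ge0}\varphi_j$ for its orthogonal decomposition into Hermite
components of degree $j$. Then
\begin{equation}
\E|D^n\varphi|^2=\sum_{j\ge n}\frac{j!}{(j-n)!}\,\|\varphi_j\|_2^2,\qquad
\|\varphi_j\|_q\le(q-1)^{j/2}\|\varphi_j\|_2\quad(q\ge2).
\label{hermite}
\end{equation}
We write $\Pi_n$ for the orthogonal projection onto the polynomials of degree
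at most $n$, applied to vectors entry by entry.

\subsection{Truncated response equations}
Lemma \ref{lem:response} already shows that a truncation in the order of the
response converges without a small parameter. Let the messages be polynomials
of degree at most $n$ in $g$, as in the stochastic Galerkin method \cite{GhS},
and update them by
\begin{equation}
X_0=0,\qquad X_{t+1}=\Pi_nG(X_t)+\sqrt{2\tau}\,g_t .
\label{galerkin}
\end{equation}
For $n=1$ the messages are Gaussian, and for a Gaussian model they coincide
with the run.

\begin{proposition}\label{prop:galerkin}
Assume (A) and $\tau\le1/(1+B)$, and let $x_t$ be the run with $\xi=g$. For all
$n\ge1$ and all $t$,
$\|X_t-x_t\|_2\le(6AB/\eta)\,e^{-\sqrt n/(5A)}\sqrt N$.
\end{proposition}

\begin{proof}
Let $\varphi$ be an entry of $x_t$, and let $1\le r\le n$. For $j>n$ we have
$j!/(j-r)!\ge(n/e)^r$. By (\ref{hermite}) and Lemma \ref{lem:response},
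$\|\varphi-\Pi_n\varphi\|_2\le(rA\sqrt{e/n})^r$. For
$r=\lfloor\sqrt n/(5A)\rfloor\ge1$ this is at most $e^{-r}$. If $\sqrt n<5A$ we
use instead $\|\varphi-\Pi_n\varphi\|_2\le\|D\varphi\|_2\le A$. In both cases
\[
\|x_t-\Pi_nx_t\|_2\le\Delta\equiv3Ae^{-\sqrt n/(5A)}\sqrt N .
\]
Next,
\[
X_{t+1}-\Pi_nx_{t+1}=\Pi_n\big[G(X_t)-G(\Pi_nx_t)\big]
+\tau W^T\Pi_n\big[f(W\Pi_nx_t)-f(Wx_t)\big].
\]
The second term has norm at most $\tau B\Delta$. By (\ref{contract}),
$\|X_t-\Pi_nx_t\|_2\le B\Delta/\eta$, and the claim follows.
\end{proof}

Equation (\ref{galerkin}) is not yet an algorithm, since for $n\ge2$ the
projection is again a high dimensional integral. The next section shows that
such integrals are determined by moments when the perturbation is small.

\section{Perturbations with Gaussian low order moments}
Fix the parameters (\ref{param}) and an arbitrary $\zeta\in\R^M$. In this
section $\xi=\zeta+\delta v$, and all quantities are regarded as functions of
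$v\in\R^M$. The projection $\Pi=\Pi_{k-1}$ is always computed for Gaussian $v$.
Its result is a polynomial, which may then be evaluated at any $v$. Put
\[
\theta=A\delta\sqrt k\le1/16 .
\]

It would not do to expand around $v=0$. Suppose that one variable is coupled
to all others with strength $N^{-1/2}$. Shifts of order $\delta^2$ in their
means can add up to a shift of order $\delta^2\sqrt N$ in its field. We
therefore expand each field around its exact Gaussian mean. That mean occurs
only in the proof, and the algorithm never has to compute it.

\begin{lemma}\label{lem:site}
Let $y$ be one of the fields $y_{t,i}$, and let $F$ be regular. For every
admissible $v$,
\[
\big\|F(\Pi y)-\Pi[F(y)]\big\|_2\le3\cdot2^{-k}.
\]
\end{lemma}

\begin{proof}
Write $p=\Pi y=\bar y+p_1+\dots+p_{k-1}$ in Hermite components. Each derivative
with respect to $v$ carries a factor $\delta$. So Lemma \ref{lem:response} and
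(\ref{hermite}) give, for Gaussian $v$,
\begin{equation}
\|4Bp_j\|_2\le(A\delta\sqrt j)^j,\qquad
\|y-p\|_2\le\frac{\theta^k}{4B},\qquad
\big\|F(y)-\Pi[F(y)]\big\|_2\le\theta^k .
\label{gaussbounds}
\end{equation}

We first approximate $F(p)$ by a polynomial at every point. For $n\ge1$ let
\[
c_n=\sum_{r=1}^n\frac{F^{(r)}(\bar y)}{r!}
\sum_{\substack{n_1+\dots+n_r=n\\1\le n_l<k}}p_{n_1}\cdots p_{n_r},
\qquad R=F(\bar y)+\sum_{n=1}^{k-1}c_n .
\]
Then $R$ is a polynomial in $v$ of degree less than $k$. With
$\rho=\max_{1\le j<k}|4Bp_j|^{1/j}$ we have
\[
|c_n|\le\rho^n\sum_{r=1}^n\binom{n-1}{r-1}4^{-r}
=\frac15\Big(\frac{5\rho}4\Big)^n .
\]
We claim that for every $v$
\begin{equation}
|F(p)-R|\le(2\rho)^k .
\label{pointwise}
\end{equation}
If $\rho\le1/2$, then $B\sum_j|p_j|\le1/4$. The Taylor series of $F$ at
$\bar y$ converges to $F(p)$ and may be regrouped, so
$|F(p)-R|\le\sum_{n\ge k}|c_n|\le\frac8{15}(5\rho/4)^k$. If $\rho>1/2$, then
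$\rho^j\le2^{-j}(2\rho)^k$ for $j<k$. Since $|F'|\le B$,
\[
|F(p)-R|\le B\sum_{j<k}|p_j|+\sum_{n<k}|c_n|
\le\Big(\frac14+\frac13\Big)(2\rho)^k .
\]
This proves (\ref{pointwise}).

Next we bound the remainder by moments of degree at most $4k$. Let
$q_j=2\lceil k/j\rceil$. This is an even integer with $q_j\ge2k/j$ and
$jq_j\le4k$. Hence $\|p_j\|_{q_j}$ is the same for all admissible $v$, and by
(\ref{hermite}) and (\ref{gaussbounds})
\[
\|4Bp_j\|_{q_j}\le\big(A\delta\sqrt{jq_j}\big)^j\le(2\theta)^j .
\]
For every admissible $v$ it follows that
\[
\E\rho^{2k}\le\sum_{j<k}\|4Bp_j\|_{q_j}^{2k/j}\le k(2\theta)^{2k},
\]
and thus
\begin{equation}
\|F(p)-R\|_2\le\sqrt k\,(4\theta)^k\le2^{-k}.
\label{remainder}
\end{equation}

Finally, $R-\Pi[F(y)]$ is a polynomial of degree less than $k$. Its norm may
therefore be computed for Gaussian $v$, where (\ref{gaussbounds}) and
(\ref{remainder}) give
\begin{align*}
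\big\|R-\Pi[F(y)]\big\|_2
&\le\|R-F(p)\|_2+B\|p-y\|_2+\big\|F(y)-\Pi[F(y)]\big\|_2\\
&\le2^{-k}+\tfrac54\theta^k\le2\cdot2^{-k}.
\end{align*}
Adding (\ref{remainder}) completes the proof.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $F_1,\dots,F_N$ be regular and $u=(F_i(y_{T,i}))_i$. For every $\zeta$ and
every admissible $v$,
\[
\|u-\Pi u\|_2\le\omega\sqrt N,\qquad\omega=6(B/\eta)\,2^{-k}.
\]
\end{lemma}

\begin{proof}
Let $z_t=\Pi x_t$, so that $Wz_t=\Pi y_t$. Apply $\Pi$ to (\ref{run}). As
$k\ge2$, the perturbation is left unchanged, and
\[
z_{t+1}=G(z_t)+\sqrt{2\tau}\,(\zeta_t+\delta v_t)+\tau W^Te_t,\qquad
e_t=\Pi[f(y_t)]-f(\Pi y_t).
\]
The two occurrences of $f(\Pi y_t)$ on the right cancel. This is thus an
identity between polynomials, and it holds at every $v$. For admissible $v$,
Lemma \ref{lem:site} gives $\|e_t\|_2\le3\cdot2^{-k}\sqrt N$. Subtracting
(\ref{run}) and using (\ref{contract}),
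\[
\|x_{t+1}-z_{t+1}\|_2\le(1-\eta\tau)\|x_t-z_t\|_2+3\tau2^{-k}\sqrt N .
\]
Hence $\|x_T-z_T\|_2\le3\cdot2^{-k}\sqrt N/\eta$. One more application of Lemma
\ref{lem:site}, now to the $F_i$, yields
\[
\|u-\Pi u\|_2\le B\|x_T-z_T\|_2+3\cdot2^{-k}\sqrt N\le\omega\sqrt N.\qedhere
\]
\end{proof}

Neither the degree of the polynomial nor the error grows with the length of
the run.

\section{Convergence of the hierarchy}
We now prove Theorem \ref{thm:main}. The letter $C$ denotes quantities bounded
by fixed polynomials in $B/\eta$. For random vectors $u,u'$ on a common space
we will use
\begin{equation}
\begin{aligned}
|\E u-\E u'|&\le\|u-u'\|_2,\\
\|\E uu^T-\E u'u'^T\|_\tr&\le\|u-u'\|_2\big(2\|u\|_2+\|u-u'\|_2\big).
\end{aligned}
\label{compare}
\end{equation}

\subsection{Averages and covariances}
Constants added to the $F_i$ do not affect (\ref{errors}). So we may take
$F_i(0)=0$, and then $|u|\le B|x|$. Let $g^1,\dots,g^L$ be standard Gaussian
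vectors, independent of each other and of the $Y_l$. For $0\le l\le L$ put
\[
\xi^l=\delta\,(Y_1+\dots+Y_l+g^{l+1}+\dots+g^L),
\]
and let $u^l$ be the value of $u$ at the end of the run with perturbation
$\xi^l$. Thus $\xi^0$ is standard Gaussian, and $\xi^L$ is (\ref{noise}).

By (\ref{param}), the right side of (\ref{langevin}) is at most
$C2^{-k/2}\sqrt N$. Together with (\ref{second}) and (\ref{compare}), this
gives
\begin{equation}
|\E u^0-\langle u\rangle|\le C2^{-k/2}\sqrt N,\qquad
\|\E u^0u^{0T}-\langle uu^T\rangle\|_\tr\le C2^{-k/2}N .
\label{start}
\end{equation}

Every $\xi^l$ has mean zero and unit covariance. Since
$|x_{t+1}|\le(1-\eta\tau)|x_t|+\tau+\sqrt{2\tau}|\xi_t|$, we obtain the crude
bound
\begin{equation}
\|u^l\|_2\le\frac B\eta\big(1+\sqrt{2N/\tau}\big)\le C2^{k/2}\sqrt N .
\label{crude}
\end{equation}

To compare $u^{l-1}$ with $u^l$, write $\xi^{l-1}=\zeta+\delta g^l$ and
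$\xi^l=\zeta+\delta Y_l$, where $\zeta$ is independent of $g^l$ and $Y_l$.
Given $\zeta$, Lemma \ref{lem:layer} provides one polynomial map $q_\zeta$ of
degree less than $k$ that serves for both. After averaging over $\zeta$,
\[
\|u^{l-1}-q_\zeta(g^l)\|_2\le\omega\sqrt N,\qquad
\|u^l-q_\zeta(Y_l)\|_2\le\omega\sqrt N .
\]
The vectors $q_\zeta(g^l)$ and $q_\zeta(Y_l)$ have the same first and second
moments. By (\ref{compare}) and (\ref{crude}),
\[
|\E u^l-\E u^{l-1}|\le2\omega\sqrt N,\qquad
\|\E u^lu^{lT}-\E u^{l-1}u^{(l-1)T}\|_\tr\le C2^{-k/2}N .
\]
Sum over the $L\le Ck$ values of $l$ and add (\ref{start}). This gives the
first bound in (\ref{errors}), and
\begin{equation}
\|\langle uu^T\rangle_k-\langle uu^T\rangle\|_\tr\le Ck2^{-k/2}N .
\label{secondmoments}
\end{equation}
The bound on the covariance follows, because $|\langle u\rangle|\le C\sqrt N$.

\subsection{The partition function}
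For $0\le s\le1$, replace $\phi_i(y)$ by $\phi_i(sy)$ in (\ref{centered}). The
resulting model has the same form and satisfies (A). Let $\Phi(s)$ be the
logarithm of its partition function, and $\langle\cdot\rangle^s$ its average.
Then $\Phi(0)=|b|^2/2$, $\Phi(1)=\log Z$, and
\[
\Phi'(s)=\langle y\cdot f(sy)\rangle^s,\qquad
\Phi''(s)=\sum_i\langle y_i^2f_i'(sy_i)\rangle^s+\Var^s\big(y\cdot f(sy)\big).
\]
The gradient of $y\cdot f(sy)$ with respect to $x$ has norm at most $2B|x|$.
The Brascamp--Lieb inequality \cite{BL} gives
$\Var(\psi)\le\eta^{-1}\langle|\nabla\psi|^2\rangle$ when
$\nabla^2U\succeq\eta I$. With (\ref{second}) we get
$|\Phi''|\le20B^2N/\eta^3$.

Moreover $y\cdot f(sy)=|u^+|^2-|u^-|^2$, where the functions
$u_i^\pm=(y_i\pm f_i(sy_i))/2$ are regular and vanish at zero. By
(\ref{secondmoments}), the order $k$ average approximates $\Phi'(s)$ to within
$Ck2^{-k/2}N$. Hence the Riemann sum
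\[
\log Z_k=\frac{|b|^2}2+2^{-k}\sum_{s\in\{2^{-k},\,2\cdot2^{-k},\dots,1\}}
\langle y\cdot f(sy)\rangle^s_k
\]
is within $Ck2^{-k/2}N$ of $\log Z$.

\subsection{The cost}
A factor $W$ is found by Cholesky decomposition. Each order $k$ average takes
at most $(M+1)^{4kL}$ runs, and a run takes $O(N^2T+ML)$ operations. The
construction of Appendix \ref{app:design} takes $(M+1)^{O(k)}$ operations. We
have $\epsilon_k\le\epsilon$ for some $k=O(\log Q)$. For this $k$,
$M\le NQ^{O(1)}$ and $kL=O(B^4\eta^{-3}\log^2Q)$. This gives the stated count,
and completes the proof of Theorem \ref{thm:main}. \qed

\section{Convex potentials and binary variables}\label{sec:models}
The transformation (\ref{field}) smooths the potentials. Regularity is
therefore automatic, even for hard constraints or discrete variables.

\begin{lemma}\label{lem:regular}
Let $\phi(y)=\log\int e^{y\sigma}\nu(d\sigma)$ be finite on $\R$, with
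$\phi''\le1$. Then $\phi'$, $\phi''$ and, for every Borel set $S$, the function
$y\mapsto\nu^y(S)$ are regular with $B=16$.
\end{lemma}

The proof is in Appendix \ref{app:regular}.

\begin{proof}[Proof of Corollary \ref{cor:main}]
In case (i), take $\Gamma=I-K$ and
$\nu_i(d\sigma)=\exp[-\sigma^2/2+h_i\sigma-V_i(\sigma)]d\sigma$. Each $\nu_i^y$
is a Gaussian of unit variance times a log-concave function, so its variance
$\phi_i''(y)$ is at most one \cite{BL}. In case (ii), let the spectrum of $J$
lie in $[a,a+1-\eta]$. Take $\Gamma=J-aI$, which changes $\log Z$ by the known
constant $-aN/2$. Then $\phi_i(y)=\log2\cosh(y+h_i)$, and again
$\phi_i''\le1$. By Lemma \ref{lem:regular}, (A) holds in both cases with
$B=16$.

The $\sigma_i$ are independent given $y$. Therefore
\[
P_i=\langle\nu_i^{y_i}\rangle,\qquad m=\langle f(y)\rangle,\qquad
\Sigma=\Cov(f(y))+\operatorname{diag}\langle f_i'(y_i)\rangle,
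\]
where $y$ and $f$ now refer to the original, uncentered fields. Define the
estimates by replacing $\langle\cdot\rangle$ with $\langle\cdot\rangle_k$. In
particular, $\hat P_i$ is a finite mixture of the distributions $\nu_i^y$.

Apply Theorem \ref{thm:main} with accuracy $\epsilon/2$. The choice
$F_i(y)=\nu_i^y(S_i)$, with $S_i$ a set attaining the total variation distance,
gives the bound on the marginals. The choice $F_i=f_i$ handles $m$ and the
first term of $\Sigma$. The choice $F_i=f_i'$ handles the second term, since
the trace norm of a diagonal matrix is at most $\sqrt N$ times the Euclidean
norm of its diagonal. The bound on $\log Z$ is that of the theorem. For the
last statement, replace $\epsilon$ by $\epsilon/N$.
\end{proof}

Both classes are closed under removal of a variable. The corollary therefore
also gives, to any accuracy, the cavity averages and covariances that the
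nonlinear scheme of \cite{WK} has to estimate. Case (i) includes the
probability of a box under a Gaussian of bounded condition number, with
relative error.

Theorem \ref{thm:main} also applies directly to logistic regression and
Gaussian process classification. Suppose that the latent values have a
centered Gaussian prior, possibly singular, whose covariance has norm at most
$\lambda^2/2$ with $\lambda\ge1$. After rescaling,
$\phi_i(y)=-\log(1+e^{\pm\lambda y})$ is concave. Lemma \ref{lem:regular},
applied to the counting measure on $\{0,1\}$, shows that (A) holds with
$\eta=1/2$ and $B=16\lambda^2$.

\section{Discussion}
For Gaussian models it was known that extra runs of an algorithm for the
averages give the exact covariances. We have shown that under (A) a version of
this principle holds for nonlinear models. No finite order is exact in general,
but the error per variable falls exponentially with the order, uniformly in the
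size and the loop structure of the graph. The perturbations depend on the model
only through $N$, $\eta$ and $B$.

The result establishes convergence and is not a practical recipe. The number of
runs is very large, and our bound on it is exponential in a power of the
condition number. At inverse polynomial accuracy the time is quasi-polynomial,
whereas sampling takes polynomial time. We do not know whether this gap can be
closed deterministically. Nor does our argument decide whether the cavity
cumulant equations themselves, truncated at order $k$, converge under the same
assumption.

\appendix
\section{An admissible vector with few values}\label{app:design}
We use the usual reduction by Carath\'eodory's theorem; see \cite{KoMe,LL}.
There are at most $S=(M+1)^{4k}$ monomials of degree at most $4k$ in $M$
variables. The Gauss--Hermite rule with $2k+1$ nodes is a probability
distribution on $\R$ with Gaussian moments up to degree $4k$.

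Suppose that a distribution on $\R^j$, $j<M$, has at most $S$ atoms and
Gaussian moments up to degree $4k$. Its product with the Gauss--Hermite rule
has the same moment property on $\R^{j+1}$, and at most $(2k+1)S$ atoms. Attach
to each atom the vector of the values of all monomials of degree at most $4k$.
As long as there are more than $S$ atoms, elimination finds a linear relation
among these vectors. Its coefficients sum to zero, because the constant
monomial is included. Move the weights along this relation until one of them
vanishes. The weights stay nonnegative, the moments are unchanged, and an atom
is removed. In total at most $(2k+1)SM$ eliminations are needed, each of cost
$S^{O(1)}$.

\section{Proof of Lemma \ref{lem:regular}}\label{app:regular}
Fix $y$. Let $\sigma$ have distribution $\nu^y$, and put $X=\sigma-\phi'(y)$ and
$\chi(z)=\E e^{zX}$. For real $z$,
\[
\log\chi(z)=\phi(y+z)-\phi(y)-z\phi'(y)\le z^2/2 ,
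\]
so $\chi$ is entire. We have $\E X=0$, and $e^a-1-a\le2(\cosh a-1)$ for
$a\ge0$. Hence, for complex $|z|\le1/2$,
\[
|\chi(z)-1|\le2\,\E[\cosh(X/2)-1]\le2(e^{1/8}-1)<0.27 .
\]
On this disc $\log\chi$ is analytic and bounded by $0.32$. Cauchy's estimate
gives $|\phi^{(n)}(y)|\le0.32\,n!\,2^n$ for $n\ge2$. For $n\ge1$ we have
$n+1\le2^n$ and $(n+1)(n+2)\le6^n$, so that
\[
|\phi^{(n+1)}(y)|\le n!\,4^n,\qquad
|\phi^{(n+2)}(y)|\le1.28\,n!\,12^n\le n!\,16^n .
\]
Finally, $\nu^{y+z}(S)=\E[1_S(\sigma)e^{zX}]/\chi(z)$ extends analytically to
the same disc, where it is bounded by $e^{1/8}/0.73<2$. Its $n$-th derivative
at $z=0$ is thus at most $n!\,4^n$ in absolute value. \qed

\end{document}
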